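\documentclass[fleqn,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ttop}{\mathsf{T}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\barr}{\mathrm{bar}}

\title{The non-symmetric Frank-and-Wolfe theorem\\
and the convex sets on which it holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical companion of the Frank-and-Wolfe theorem says that the linear
complementarity problem with data $M,q$ is solvable as soon as
$\ip{Mx+q}{x}$ is bounded below on the orthant. Here $M$ need be neither
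symmetric nor semidefinite. We determine all closed convex sets $F\subset\R^n$
on which the corresponding statement holds for affine variational inequalities.
They are the sets without flat asymptotes for which $F+\R d$ is locally
polyhedral for every direction of recession $d\neq0$. They are also exactly the
sets on which every feasible monotone affine variational inequality is solvable.
This class is stable under nonempty finite intersections and affine images, and
every pointed closed convex cone is the recession cone of one of its members.
Among Motzkin decomposable sets we also determine those on which Lemke's theorem
holds.

\medskip\noindent
{\bf Keywords:} Variational inequalities --- linear complementarity ---
asymptotes --- Motzkin sets --- Frank-and-Wolfe theorem
\end{abstract}

\section{Introduction}

This paper asks how far the existence theorems of linear complementarity extend
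beyond polyhedra. They go back to the theorem of Frank and Wolfe \cite{FW}, by
which finite infima of quadratic functions over polyhedra are attained. Cottle
\cite{cottle} deduced from it that a linear complementarity problem with a
positive semidefinite matrix is solvable whenever it is feasible, and Lemke
\cite{lemke} extended this to copositive-plus matrices. A third result needs no
separate hypothesis on the matrix: the problem with data $M,q$ is solvable if
$\ip{Mx+q}{x}$ is bounded below on the orthant, cf.\ \cite[Chap.~3]{CPS},
\cite{GP}. We call this the {\em non-symmetric Frank-and-Wolfe theorem}. For
existence results on general polyhedra see \cite{CF,FP}. On other unbounded
convex sets the usual theorems ask for more, such as a sign condition outside a
bounded set \cite{HS,more}, or a closedness condition linking the matrix to the
set \cite{GS}.

With complementarity as a motivation, Mart\'inez-Legaz, Noll and Sosa
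\cite{JCA,MNS} studied the sets on which the Frank-and-Wolfe theorem remains
true, called {\em FW}-sets. They showed that convex quadratics attain their
finite infima on a convex set exactly when it has no flat asymptotes in the sense
of Klee \cite{klee60}. For indefinite quadratics they proved the same equivalence
within the Motzkin class, completing a result of Kummer \cite{kummer}, and showed
that it fails in general. Further {\em FW}-sets are due to Luo and Zhang
\cite{LZ} and, recently, to Lee, Li and Pham \cite{LLP}. For complementarity
itself the conclusion in \cite{MNS} is negative, since a convex {\em FW}-cone is
already polyhedral.

We return to the motivating question and pose it for variational inequalities on
an arbitrary closed convex set $F\subset\R^n$. For which $F$ is the variational
inequality of an affine mapping $T$ solvable whenever $\ip{T(x)}{x-x_0}$ is
bounded below on $F$ for some $x_0\in F$? Our main result is a complete answer:
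\begin{quote}
{\em This holds if and only if $F$ has no flat asymptotes and $F+\R d$ is locally
polyhedral for every direction of recession $d\neq0$ of $F$.}
\end{quote}
The matrix of $T$ is arbitrary, and $F$ is not assumed to have a Motzkin
decomposition or an algebraic description. The same condition is necessary and
sufficient for Cottle's theorem to hold on $F$, and also for a theorem of the
alternative for piecewise affine mappings. We know of no earlier characterization
of any of these properties.

The class so obtained neither contains the convex {\em FW}-sets nor is contained
in them. It includes every nonempty intersection of a polyhedron with finitely
many solid paraboloids, and its members can have any pointed recession cone. So
the passage from cones to sets does lead to new existence theorems. The class is
stable under intersection with affine manifolds, a property whose counterpart for
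{\em FW}-sets is posed as a question in \cite{MNS}.

The paper is organized as follows. Section \ref{sec:def} introduces the class and
derives the necessary conditions. Section \ref{sec:main} contains the main
theorem. In section \ref{sec:min} we show that on these sets a quadratic function
attains its infimum, provided it is bounded below on a dilate of $F$ with center
in $F$ and ratio greater than one. Section \ref{sec:motzkin} treats Motzkin sets
and Lemke's theorem, section \ref{sec:inv} invariance properties, and section
\ref{sec:par} sets outside the Motzkin class.

\section*{Notations}

Our terminology is that of \cite{rock}. Throughout, $F\subset\R^n$ is a nonempty
closed convex set, $0^+F$ is its recession cone, and $N_F(x)$ its normal cone at
$x$. The barrier cone $\barr(F)$ consists of the $u$ for which $\ip{u}{\cdot}$ is
bounded above on $F$. Its polar is $0^+F$, cf.\ \cite[Cor.~14.2.1]{rock}. The
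closed ball of radius $R$ about the origin is $B_R$.

For $T:\R^n\to\R^n$, the {\em variational inequality} $\VI(F,T)$ asks for
$x\in F$ such that $\ip{T(x)}{w-x}\geq0$ for every $w\in F$. It has a solution if
$T$ is continuous and either $F$ is compact or $T$ is strongly monotone
\cite{HS}. An affine mapping $T(x)=Mx+q$ is {\em monotone} if $\ip{Mx}{x}\geq0$
for all $x$. We then call $M$ positive semidefinite, whether or not it is
symmetric. A mapping is {\em piecewise affine} if $\R^n$ is a finite union of
closed convex polyhedra on each of which it is affine. Such mappings are
continuous.

For $\alpha\in\R^r$ we write $\alpha\succeq0$ if $\alpha=0$ or its first nonzero
entry is positive.

\section{Variational Frank-and-Wolfe sets}
\label{sec:def}

We begin with the property to be characterized.

\begin{definition}
The set $F$ is a {\em variational Frank-and-Wolfe set}, or {\em vFW}-set, if
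$\VI(F,T)$ has a solution for every affine mapping $T$ such that, for some
$x_0\in F$, the quadratic function $x\mapsto\ip{T(x)}{x-x_0}$ is bounded below on
$F$.
\end{definition}

\begin{definition}
The problem $\VI(F,T)$ is {\em feasible} if there exists $x_0\in F$ such that the
linear function $\ip{T(x_0)}{\cdot}$ is bounded below on $F$. We say that
{\em Cottle's theorem holds on $F$} if every feasible $\VI(F,T)$ with $T$ affine
and monotone has a solution.
\end{definition}

Every solvable problem is feasible. When $F$ is a cone we recover the usual
notion, namely that $T(x_0)$ lies in the dual cone for some $x_0\in F$.

\begin{proposition}
\label{cottle}
Cottle's theorem holds on every vFW-set.
\end{proposition}

\begin{proof}
For monotone $T$ we have $\ip{T(x)}{x-x_0}\geq\ip{T(x_0)}{x-x_0}$.
\end{proof}

An {\em $f$-asymptote}, or flat asymptote, of $F$ is an affine manifold which is
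disjoint from $F$ and at distance zero from it. We shall use the following known
facts.

\begin{lemma}[{\cite{klee60}, \cite[Thm.~1, Prop.~6, Cor.~2]{MNS}}]
\label{klee}
The following are equivalent:
\begin{enumerate}
\item[\rm (1)] $F$ has no $f$-asymptotes.
\item[\rm (2)] Every affine image of $F$ is closed.
\item[\rm (3)] $F+L$ is closed for every linear subspace $L$.
\item[\rm (4)] Every convex quadratic function which is bounded below on $F$
attains its infimum there.
\end{enumerate}
These properties pass to affine images, finite products and nonempty finite
intersections. \hfill$\square$
\end{lemma}

\begin{proposition}
\label{noasym}
If Cottle's theorem holds on $F$, then $F$ has no $f$-asymptotes.
\end{proposition}

\begin{proof}
Otherwise there are a matrix $A$ and a point $b\in\overline{A(F)}\setminus A(F)$.
As $b$ is not a relative interior point of $A(F)$, proper separation gives $u$
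with $\ip{u}{Ax-b}\geq0$ for all $x\in F$, the inequality being strict at some
$x_0\in F$. Put $v=Ax_0-b$ and
\[
S=\frac{uu^\ttop}{\ip{u}{v}}+I-\frac{vv^\ttop}{\|v\|^2}.
\]
Then $S$ is symmetric positive definite and $Sv=u$. The mapping
$T(x)=A^\ttop S(Ax-b)$ is monotone, and $\VI(F,T)$ is feasible because
$T(x_0)=A^\ttop u$. A solution would minimize the convex function
$\ip{S(Ax-b)}{Ax-b}$ over $F$. But the infimum of this function is $0$ and is not
attained.
\end{proof}

The absence of $f$-asymptotes is not sufficient, even for {\em FW}-sets.

\begin{example}
\label{halfcyl}
The half-cylinder $F=\{x\in\R^3:(x_1-1)^2+x_2^2\leq1,\ x_3\geq0\}$ is a
{\em FW}-set by \cite{kummer}. The mapping $T(x)=(x_3,1,-x_1)$ is monotone, and
$\VI(F,T)$ is feasible with $x_0=0$. At a solution $x$, the choice $w=x+(0,0,1)$
gives $x_1\leq0$, hence $x_1=x_2=0$. We would then have $x_3w_1+w_2\geq0$ for all
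$w\in F$. This is impossible, because $w_1=0$ is the only line supporting the
disk at the origin.
\end{example}

The obstruction here is that the boundary is curved across a half-line. The next
definition excludes this.

\begin{definition}
A closed convex set $G$ is {\em locally polyhedral} if the cone $\R_+(G-y)$ is
polyhedral for every $y\in G$. We say that $F$ satisfies the {\em cylinder
condition} if it has no $f$-asymptotes and $F+\R d$ is locally polyhedral for
every $d\in0^+F\setminus\{0\}$.
\end{definition}

\begin{remark}
\label{locpol}
Locally polyhedral sets are the boundedly polyhedral sets of Klee \cite{klee59}.
They may have infinitely many faces, as $\co\{(k,k^2):k\in\mathbb Z\}$ shows. By
the definition, finite products, nonempty finite intersections and closed affine
images of locally polyhedral sets are locally polyhedral.

Generators $v_1,\dots,v_p$ of $\R_+(G-y)$ can be scaled so that $y+v_l\in G$. The
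polytope $\co\{y,y+v_1,\dots,y+v_p\}$ is then a neighborhood of $y$ relative to
$G$. Indeed, every vector of the cone is a nonnegative combination of linearly
independent generators, so that short vectors have small coefficients. By
compactness, every bounded subset of $G$ lies in a polytope contained in $G$.
\end{remark}

Mirkil's theorem \cite{mirkil} states that a closed convex cone is polyhedral if
all its orthogonal projections on two-dimensional subspaces are closed. We need
it in the following form.

\begin{lemma}
\label{mirkil}
Let $C\ni0$ be a convex cone, not necessarily closed, which is not polyhedral.
Then there are vectors $u,v$ such that
\begin{enumerate}
\item[\rm (i)] $\ip{u}{x}\geq0$ for all $x\in C$;
\item[\rm (ii)] $\ip{v}{x}\geq0$ for all $x\in C$ with $\ip{u}{x}=0$;
\item[\rm (iii)] there is no $t\in\R$ with $\ip{v+tu}{x}\geq0$ for all $x\in C$.
\end{enumerate}
\end{lemma}

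\begin{proof}
If $\overline C$ is not polyhedral, it has a planar projection $K$ which is not
closed. A point of $\overline K\setminus K$ is a nonzero boundary point of $K$.
Choose linear coordinates in the plane so that this point is $(0,-1)$ and the
first coordinate is nonnegative on $K$. Composed with the projection, the two
coordinates define $u$ and $v$. They satisfy (i)--(iii) for $\overline C$, hence
for $C$.

If $\overline C$ is polyhedral, pick $z\in\overline C\setminus C$, and let $E$ be
the face of $\overline C$ having $z$ in its relative interior. Then
$E=\overline C\cap u^\perp$ for some $u$ satisfying (i). The convex cone
$C\cap E$ is not dense in $E$, as it would otherwise contain $z$. So some
$\ip{v}{\cdot}$ is nonnegative on $C\cap E$ and negative at a point of $E$. This
gives (ii) and (iii).
\end{proof}

\begin{proposition}
\label{necessary}
If Cottle's theorem holds on $F$, then $F$ satisfies the cylinder condition.
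\end{proposition}

\begin{proof}
By Proposition \ref{noasym} there are no $f$-asymptotes. Let $d\in0^+F$,
$\|d\|=1$, and suppose $C=\R_+(F+\R d-y)$ is not polyhedral for some
$y\in F+\R d$. We may assume $y\in F$, and after a translation $y=0$. Take $u,v$
as in Lemma \ref{mirkil}. Since $\pm d\in C$, both are orthogonal to $d$.

The image of $F$ under $x\mapsto(\ip{u}{x},\ip{v}{x})$ is closed and convex. It
contains the origin, and by (ii) it does not contain $(0,-1)$. Separation yields
$\alpha,\beta$ with $\alpha\ip{u}{x}+\beta\ip{v}{x}>-\beta$ on $F$, and $x=0$
shows $\beta>0$. In view of (i), $\ip{v+t_0u}{\cdot}$ is bounded below on $F$ for
$t_0=\max\{0,\alpha/\beta\}$. Now consider
\[
T(x)=v+\ip{d}{x}\,u-\ip{u}{x}\,d.
\]
Its matrix is skew-symmetric, so $T$ is monotone. The problem $\VI(F,T)$ is
feasible, because $t_0d\in F$ and $T(t_0d)=v+t_0u$.

Let $x$ be a solution. The choice $w=x+d$ gives $\ip{u}{x}\leq0$. Hence
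$\ip{u}{x}=0$ and $\ip{v}{x}\geq0$ by (i) and (ii). With $t=\ip{d}{x}$ we obtain
$T(x)=v+tu$, and so $\ip{v+tu}{w}\geq\ip{v}{x}\geq0$ for all $w\in F$. As
$v+tu\perp d$, we get $\ip{v+tu}{\cdot}\geq0$ on $C$, contradicting (iii).
\end{proof}

\section{The non-symmetric Frank-and-Wolfe theorem}
\label{sec:main}

The cylinder condition was obtained from monotone mappings alone. We now show
that it suffices for all affine mappings. The Frank-and-Wolfe theorem can be read
as an alternative: either there is a minimizer, or the objective tends to
$-\infty$ along a feasible sequence. For variational inequalities the second
possibility takes the following form.

\begin{definition}
A sequence $x_k\in F$ is a {\em descent sequence} for $T$ if
$\ip{T(x_k)}{x_k-w}\to-\infty$ for every $w\in F$.
\end{definition}

\begin{theorem}
\label{main}
For a nonempty closed convex set $F\subset\R^n$ the following are equivalent:
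\begin{enumerate}
\item[\rm (1)] For every piecewise affine $T$, the problem $\VI(F,T)$ has a
solution or $T$ has a descent sequence in $F$.
\item[\rm (2)] $F$ is a vFW-set.
\item[\rm (3)] Cottle's theorem holds on $F$.
\item[\rm (4)] $F$ has no $f$-asymptotes, and $F+\R d$ is locally polyhedral for
every $d\in0^+F\setminus\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\ip{T(x)}{x-x_0}$ is bounded below on $F$, there is no descent sequence, so
(1) $\implies$ (2). The implications (2) $\implies$ (3) $\implies$ (4) are
Propositions \ref{cottle} and \ref{necessary}.

For (4) $\implies$ (1) we start with the usual truncation argument, cf.\
\cite{HS,smith}. Call a sequence $x_k\in F$ {\em exceptional} if for every
bounded $W\subset F$ there is $k_0$ with
\begin{equation}
\label{exc}
\ip{T(x_k)}{x_k-w}<0\quad\text{for all }w\in W\text{ and }k\geq k_0.
\end{equation}
Suppose $\VI(F,T)$ has no solution, and for large $k$ let $x_k$ solve
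$\VI(F\cap B_k,T)$. If $\ip{T(x_k)}{x_k-w}\geq0$ for some $w\in F$ with
$\|w\|<k$, then $w$ and $x_k$ both minimize $\ip{T(x_k)}{\cdot}$ over
$F\cap B_k$. Then $w$ is a local, hence global, minimizer over $F$, and $x_k$
solves $\VI(F,T)$. As this is excluded, $(x_k)$ is exceptional. Proposition
\ref{key} below now provides a descent sequence.
\end{proof}

Up to this point only continuity of $T$ was used. The substance of the theorem is
the passage from negative values in (\ref{exc}) to values tending to $-\infty$.

\begin{proposition}
\label{key}
Let $F$ satisfy the cylinder condition, let $T$ be piecewise affine, and let
$(x_k)$ be exceptional. Then $T$ has a descent sequence in $F$. If $T$ is affine
with a symmetric matrix, then $(x_k)$ itself is a descent sequence.
\end{proposition}

We prepare the proof with two lemmas.

\begin{lemma}
\label{stable}
Polyhedra satisfy the cylinder condition, and the condition passes to nonempty
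finite intersections. If $F$ satisfies it and the subspace $L$ contains a nonzero
element of $0^+F$, then $F+L$ is locally polyhedral.
\end{lemma}

\begin{proof}
The claim about polyhedra is clear. Let $d\in0^+(F_1\cap F_2)=0^+F_1\cap0^+F_2$.
A point $x$ belongs to $F_i+\R d$ exactly when $x+td\in F_i$ for all large $t$.
Hence
\[
(F_1\cap F_2)+\R d=(F_1+\R d)\cap(F_2+\R d),
\]
and Lemma \ref{klee} and Remark \ref{locpol} apply. Finally, for
$0\neq d\in L\cap0^+F$ the set $F+L$ is closed and is a linear image of
$(F+\R d)\times L$.
\end{proof}

Call a sequence $\rho_k=(\rho_{1k},\dots,\rho_{rk})\in\R^r$ {\em steep} if
$\rho_{rk}\to+\infty$ and $\rho_{jk}/\rho_{j+1,k}\to+\infty$ for $j<r$. For a
steep sequence and $\alpha\in\R^r$, the numbers $\ip{\rho_k}{\alpha}$ are
eventually nonnegative if $\alpha\succeq0$, and they tend to $-\infty$ otherwise.

Every sequence with $\|x_k\|\to\infty$ has a subsequence of the form
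\begin{equation}
\label{flag}
x_k=\rho_{1k}d_1+\dots+\rho_{rk}d_r+y_k,\qquad y_k\to y,
\end{equation}
where $r\geq1$, the vectors $d_1,\dots,d_r$ are orthonormal, and $(\rho_k)$ is
steep. To see this, let $d_1$ be a cluster point of $x_k/\|x_k\|$, project on
$d_1^\perp$, and repeat as long as the remainder is unbounded. Such expansions
are well known, see \cite{DST} for a systematic treatment. We write
$L_j=\mathrm{span}\{d_1,\dots,d_j\}$, $L_0=\{0\}$ and $L=L_r$.

\begin{lemma}
\label{lift}
Suppose $F$ has no $f$-asymptotes and contains the sequence {\rm(\ref{flag})}.
Then $d_1\in0^+F$ and $y\in F+L$. Moreover, for $1\leq j\leq r$ and every finite
set $V\subset F+L_j$ there is a steep sequence $\sigma_m\in\R^j$ such that
\[
V+\sigma_{1m}d_1+\dots+\sigma_{jm}d_j\subset F\quad\text{for all }m.
\]
\end{lemma}

\begin{proof}
The convex sets $F+L_i$ are closed. In particular $y=\lim y_k\in F+L$. The set
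$F+L_{i-1}$ contains the points $x_k-\sum_{l<i}\rho_{lk}d_l$, which tend to
infinity in the direction $d_i$. Hence $d_i\in0^+(F+L_{i-1})$. So for every finite
$V'\subset F+L_i$ we have $V'+td_i\subset F+L_{i-1}$ for all large $t$.

Given $m$, choose $\sigma_{jm}\geq m$ with $V+\sigma_{jm}d_j\subset F+L_{j-1}$.
Next choose $\sigma_{j-1,m}\geq m\sigma_{jm}$ so that adding
$\sigma_{j-1,m}d_{j-1}$ moves this set into $F+L_{j-2}$, and continue down to
$F+L_0=F$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Assume $(x_k)$ is not a descent sequence. The proof has five parts. Part 1) sets
up the notation. In part 2) we either find another descent sequence or obtain a
sign condition, and for symmetric matrices the sign condition always holds. Parts
3) to 5) show that the sign condition contradicts (\ref{exc}).

\medskip
1) There are $x_0\in F$ and $\gamma>0$ with $\ip{T(x_k)}{x_k-x_0}\geq-\gamma$
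along a subsequence. We move the origin to $x_0$ and pass to this subsequence,
which is again exceptional. Then (\ref{exc}) gives, for each fixed $w\in F$ and
all large $k$,
\begin{equation}
\label{two}
\ip{T(x_k)}{x_k}<0\qquad\text{and}\qquad\ip{T(x_k)}{w}\geq-\gamma.
\end{equation}
We have $\|x_k\|\to\infty$, since (\ref{exc}) fails for $w=x_k$. Passing to a
further subsequence, we may assume that (\ref{flag}) holds and that all $x_k$ lie
in one polyhedron $P$, on which $T$ agrees with the affine mapping $A(x)=Mx+q$.
If $T$ is affine we take $P=\R^n$. Put $F_1=F\cap P$. By Lemma \ref{stable}, we
can apply Lemma \ref{lift} to both $F$ and $F_1$, and the sets
$F_1+L\subset F+L$ are locally polyhedral and contain $y$.

Put $d_{r+1}=y$, $u_{r+1}=A(y)$, and $u_i=Md_i$ for $i\leq r$. As
\begin{equation}
\label{Tx}
T(x_k)=\rho_{1k}u_1+\dots+\rho_{rk}u_r+A(y_k),
\end{equation}
the second inequality in (\ref{two}) implies
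\begin{equation}
\label{lexa}
\big(\ip{u_1}{w},\dots,\ip{u_r}{w}\big)\succeq0\quad\text{for every }w\in F.
\end{equation}
Let $g_{ij}=\ip{u_i}{d_j}$ for $1\leq i,j\leq r+1$, and let $s$ be the largest
number in $\{0,\dots,r\}$ such that the first $s$ rows and the first $s$ columns
of $(g_{ij})$ vanish. For $e\in L_s$ and $x\in\R^n$ define
\[
a(e,x)=\ip{Me}{x},\qquad c(e,x)=\ip{Me}{x}+\ip{A(x)}{e}.
\]
Both functions are linear in $e$ and affine in $x$. By the choice of $s$, they do
not change when an element of $L$ is added to $x$, and they vanish at $x=y$. In
particular $\ip{Me}{x}=0$ for $e\in L_s$ and $x\in L$.

\medskip
2) Consider the sign condition
\begin{equation}
\label{lexc}
\big(c(d_1,x),\dots,c(d_s,x)\big)\succeq0\quad\text{for every }x\in F_1,
\end{equation}
which is void if $s=0$. Suppose it fails at $x\in F_1$. By Lemma \ref{lift} there
is a steep sequence $\sigma_m\in\R^s$ such that $x+h_m\in F_1$, where
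$h_m=\sum_{j\leq s}\sigma_{jm}d_j$. For $w\in F$ we have
\[
\ip{T(x+h_m)}{x+h_m-w}=\ip{A(x)}{x-w}+c(h_m,x)-a(h_m,w).
\]
Here $c(h_m,x)\to-\infty$, while $a(h_m,w)$ is eventually nonnegative by
(\ref{lexa}). So $(x+h_m)$ is a descent sequence.

If $M$ is symmetric, then $c(e,x)-2a(e,x)=\ip{q}{e}$ does not depend on $x$ and
vanishes at $x=y$. Thus $c=2a$, and (\ref{lexc}) follows from (\ref{lexa}). Both
claims of the proposition will therefore be proved once we derive a contradiction
from (\ref{lexc}), which we assume from now on.

\medskip
3) We turn the lexicographic inequalities into ordinary ones by a change of basis
in $L_s$. For $N>0$ and $j\leq s$ put $e_j=\sum_{i\leq j}N^{j-i}d_i$. By
(\ref{lexa}), for each fixed $x\in F+L$ we have $a(e_j,x)\geq0$ once $N$ is large.
Now $\R_+(F+L-y)$ is generated by finitely many vectors $x-y$ with $x\in F+L$,
and $a(e_j,x)$ is a linear function of $x-y$. Hence every sufficiently large $N$
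serves for all $x\in F+L$ at once. The same argument applies to $c$ on $F_1+L$,
using (\ref{lexc}). We fix $N$ such that
\begin{equation}
\label{pos}
a(e_j,\cdot)\geq0\text{ on }F+L,\qquad
c(e_j,\cdot)\geq0\text{ on }F_1+L\qquad(j=1,\dots,s).
\end{equation}
The coordinates of $\sum_{j\leq s}\sigma_jd_j$ in the basis $e_1,\dots,e_s$ are
$\sigma_j-N\sigma_{j+1}$ for $j<s$, and $\sigma_s$. Along a steep sequence they
all tend to $+\infty$. This applies to $z_k=\sum_{j\leq s}\rho_{jk}d_j$. Since
$y_k\in F_1+L$, we obtain for each fixed $h\in L_s$
\begin{equation}
\label{cpos}
c(z_k-h,y_k)\geq0\quad\text{for all large }k.
\end{equation}

\medskip
4) We show that $s=r$. Let $S$ be the set of pairs $(i,j)\neq(r+1,r+1)$ with
$g_{ij}\neq0$, and let $S_0$ be the set of its minimal elements in the
componentwise order. We first prove that $g_{ij}>0$ for $(i,j)\in S_0$.

Lemma \ref{lift} gives a point $w\in F$ of the form
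\[
w=\sigma_1d_1+\dots+\sigma_jd_j,\qquad\sigma_j>0.
\]
Indeed, for $j\leq r$ we use $V=\{0\}$, and then $\sigma_j$ can be made
arbitrarily large. For $j=r+1$ we take $w\in F\cap(y+L)$, so that $\sigma_j=1$.
By minimality of $(i,j)$ we have $\ip{u_l}{w}=0$ for $l<i$, and
$\ip{u_i}{w}=\sigma_jg_{ij}$. If $i\leq r$, then (\ref{lexa}) gives $g_{ij}>0$. If
$i=r+1$, then $j\leq r$, and (\ref{two}), (\ref{Tx}) give
$\sigma_jg_{ij}=\lim_k\ip{T(x_k)}{w}\geq-\gamma$. As $\sigma_j$ is arbitrarily
large, $g_{ij}>0$ follows again.

Now suppose $s<r$. With $\rho_{r+1,k}=1$ put
\[
\mu_k=\sum_{(i,j)\in S_0}g_{ij}\,\rho_{ik}\rho_{jk}.
\]
All terms of this sum are positive for large $k$. Each pair
$(i,j)\in S\setminus S_0$ lies above a pair in $S_0$, so
$\rho_{ik}\rho_{jk}=o(\mu_k)$. By maximality of $s$, some pair in $S$ has an
index equal to $s+1$. Hence $\rho_{s+1,k}=O(\mu_k)$, and $\mu_k\to+\infty$.
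Multiplying out (\ref{flag}) and (\ref{Tx}), and using $y_k\to y$, we find
\begin{align*}
\ip{T(x_k)}{x_k}
&=c(z_k,y_k)+\sum_{(i,j)\in S}g_{ij}\,\rho_{ik}\rho_{jk}+o(\rho_{s+1,k})\\
&=c(z_k,y_k)+(1+o(1))\,\mu_k.
\end{align*}
By (\ref{cpos}) with $h=0$ this tends to $+\infty$, contrary to (\ref{two}).
Therefore $s=r$, and $x_k=y_k+z_k$.

\medskip
5) Finally we construct a bounded sequence $w_k\in F$ violating (\ref{exc}). Let
$v_1,\dots,v_p$ generate $\R_+(F+L-y)$, scaled so that
$V=\{y,y+v_1,\dots,y+v_p\}\subset F+L$. By Remark \ref{locpol}, for large $k$,
\[
y_k=y+\sum_l\lambda_{lk}v_l,\qquad\lambda_{lk}\geq0,\quad\sum_l\lambda_{lk}\leq1.
\]
The numbers $a(e_j,v_l)=a(e_j,y+v_l)$ are nonnegative by (\ref{pos}). Let $J$ be
the set of those $l$ for which they vanish for all $j$, and put
$\hat y_k=y+\sum_{l\in J}\lambda_{lk}v_l\in\co(V)$. Then $a(e,\hat y_k)=0$ for all
$e\in L$. Choose $H>0$ with $\|v_l\|\leq H\sum_ja(e_j,v_l)$ for all $l\notin J$.
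Then
\begin{equation}
\label{hoff}
\|y_k-\hat y_k\|\leq H\sum_ja(e_j,y_k).
\end{equation}
By Lemma \ref{lift} and the description of the coordinates in part 3), there is
$h=\sum_j\eta_je_j$ with $V+h\subset F$ and $\eta_j\geq H\sup_k\|A(y_k)\|$ for all
$j$. The points $w_k=\hat y_k+h$ form a bounded subset of $F$. Using
$\ip{Mz_k}{z_k-h}=0$ and $a(z_k,\hat y_k)=0$, we compute
\begin{align*}
\ip{T(x_k)}{x_k-w_k}
&=\ip{A(y_k)+Mz_k}{(y_k-\hat y_k)+(z_k-h)}\\
&=\ip{A(y_k)}{y_k-\hat y_k}+\ip{A(y_k)}{z_k-h}+a(z_k,y_k)\\
&=\big[\ip{A(y_k)}{y_k-\hat y_k}+a(h,y_k)\big]+c(z_k-h,y_k).
\end{align*}
The bracket is nonnegative by (\ref{pos}), (\ref{hoff}) and the choice of the
$\eta_j$. The last term is nonnegative for large $k$ by (\ref{cpos}). This
contradicts (\ref{exc}).
\end{proof}

\begin{remark}
The proof shows that truncation is exact. If $F$ is a {\em vFW}-set and the
piecewise affine mapping $T$ has no descent sequence, then for all large $R$
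{\em every} solution of $\VI(F\cap B_R,T)$ solves $\VI(F,T)$.
\end{remark}

\begin{remark}
Theorem \ref{main} does not extend to quadratic mappings, even for $F=\R^2_+$.
For Megiddo's example \cite{megiddo},
$T(x)=\big(2x_2(x_1-1)+1,\,-(x_1-1)^2\big)$, and $x_0=(1,0)$, we have
$\ip{T(x)}{x-x_0}=x_2(x_1-1)^2+x_1-1\geq-1$ on $F$. But a solution would need
$x_1=1$, and there the first component of $T$ does not vanish.
\end{remark}

\section{Minimization of indefinite quadratic functions}
\label{sec:min}

For $T=\nabla f$, Theorem \ref{main} produces stationary points of $f$. The second
statement of Proposition \ref{key} leads to global minimizers. In this section
$f(x)=Q(x)+\ip{b}{x}+f(0)$, with $Q$ an arbitrary quadratic form.

\begin{lemma}
\label{minlemma}
Let $F$ be a vFW-set on which $f$ does not attain its infimum. Then $\nabla f$
has a descent sequence $x_k\in F$ with $f(x_k)\to\inf_Ff$.
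\end{lemma}

\begin{proof}
For large $R$ let $\varphi(R)$ be the minimum of $f$ over $F\cap B_R$, attained at
$x_R$. We claim that for arbitrarily large $R$
\[
\ip{\nabla f(x_R)}{x_R-w}<0\quad\text{for all }w\in F\cap B_{R/2}.
\]
Otherwise, for every $R\geq R_0$ the inequality fails at some
$w\in F\cap B_{R/2}$. For $t\in[0,1]$ the point $x_R+t(w-x_R)$ then has norm at
most $(1-t/2)R$, and its value is at most $\varphi(R)+\kappa t^2R^2$, where
$\kappa$ depends only on $Q$. Hence
\[
\varphi(R')\leq\varphi(R)+4\kappa(R-R')^2\quad\text{for }R/2\leq R'\leq R.
\]
Summing over finer and finer partitions of $[R_0,R]$ gives
$\varphi(R_0)\leq\varphi(R)$ for all $R\geq R_0$. So the infimum is attained,
contrary to the hypothesis.

The claim yields a minimizing sequence which is exceptional for $\nabla f$. By
Proposition \ref{key} it is a descent sequence.
\end{proof}

\begin{remark}
This contains the theorem of Frank and Wolfe. Let $F=\Pi+D$ with a polytope $\Pi$
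and a polyhedral cone $D$, and let $f$ be bounded below on $F$, so that $Q\geq0$
on $D$. Suppose $x_k=w_k+z_k$, with $w_k\in\Pi$ and $z_k\in D$, were a descent
sequence. Testing with the vertices of $\Pi$ gives
$\ip{\nabla f(x_k)}{z_k}\to-\infty$. Then
$f(w_k)=f(x_k)-\ip{\nabla f(x_k)}{z_k}+Q(z_k)\to+\infty$, which is impossible.
\end{remark}

\begin{theorem}
\label{dilate}
Let the quadratic function $f$ be bounded below on $x_0+\lambda(F-x_0)$ for some
$x_0\in F$ and $\lambda>1$. Then $f$ attains its infimum on $F$ in each of the
following cases:
\begin{enumerate}
\item[\rm (a)] $F$ is a vFW-set.
\item[\rm (b)] $F$ has no $f$-asymptotes, and $x_0$ is in the relative interior
of $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $x_0=0$ and $f(0)=0$. As the sets $\lambda F$ increase with
$\lambda$, we may also assume $\lambda\leq2$.

(a) If the infimum is not attained, it is negative, and Lemma \ref{minlemma} gives
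$x_k\in F$ with $f(x_k)\leq0$ and $\ip{\nabla f(x_k)}{x_k}\to-\infty$. The
identity
\[
f(\lambda x)=\lambda(\lambda-1)\ip{\nabla f(x)}{x}+\lambda(2-\lambda)f(x)
\]
shows $f(\lambda x_k)\to-\infty$, a contradiction.

(b) We use induction on the dimension of $F$ and work in the span of $F$, so that
$0$ is an interior point. If there is a bounded minimizing sequence we are done.
Otherwise take one with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d\in0^+F$. As
$f(x_k)$ is bounded, $Q(d)=0$. From
$f(\lambda x)=\lambda^2f(x)-\lambda(\lambda-1)\ip{b}{x}$ we see that
$\ip{b}{x_k}$ is bounded above, so $\ip{b}{d}\leq0$.

Since $f(x+td)=f(x)+t\ip{\nabla f(x)}{d}$, the affine function
$\ip{\nabla f(\cdot)}{d}$ is nonnegative on $F$. Its value at the interior point
$0$ is $\ip{b}{d}\leq0$, so it vanishes identically. Thus $f$ is constant in the
direction $d$, and the induction hypothesis applies to the projection of $F$ on
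$d^\perp$.
\end{proof}

\begin{example}
\label{notFW}
The ratio $\lambda=1$ cannot be allowed. The epigraph of $x_1^2+\exp(-x_1^2)$ has
no $f$-asymptotes, and $x_2-x_1^2$ does not attain its infimum $0$ on it
\cite[Example~2]{MNS}. It is a {\em vFW}-set, because $F+\R d=\R^2$ for every
direction of recession $d\neq0$. Together with Example \ref{halfcyl}, this shows
that the {\em vFW}-sets and the convex {\em FW}-sets are incomparable classes.

Nor can $x_0$ be a boundary point in (b). In the example of Luo and Zhang
\cite{LZ}, $f(x)=x_1^2-2x_1x_2+x_3x_4$ does not attain its infimum $-1$ on
$F=\{x:x_1^2\leq x_3,\ x_2^2\leq x_4\}$. This set has no $f$-asymptotes, and on
$\lambda F$ we have $f(x)\geq\lambda^{-2}(x_1x_2)^2-2x_1x_2\geq-\lambda^2$.
\end{example}

\section{Motzkin sets and Lemke's theorem}
\label{sec:motzkin}

Recall that $F$ is {\em Motzkin decomposable} if $F=K+0^+F$ with $K$ compact and
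convex. For a matrix $M$ let $\mathcal Q(F,M)$ be the set of those $q$ for which
the variational inequality of $x\mapsto Mx+q$ on $F$ is solvable. On polyhedra
this set is closed, and existence theorems can be derived from that fact by
regularization. The next result shows that this route leads to the Motzkin
decomposable {\em vFW}-sets and to no others.

\begin{theorem}
\label{motzkin}
For a nonempty closed convex set $F\subset\R^n$ the following are equivalent:
\begin{enumerate}
\item[\rm (1)] $\mathcal Q(F,M)$ is closed for every matrix $M$.
\item[\rm (2)] $\mathcal Q(F,M)$ is closed for every positive semidefinite $M$.
\item[\rm (3)] $F$ is a vFW-set and $\barr(F)$ is a polyhedral cone.
\item[\rm (4)] $F$ is the union of a polyhedron and a bounded set.
\item[\rm (5)] $F$ is a Motzkin decomposable vFW-set.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) $\implies$ (2). To prove (2) $\implies$ (3), let $T(x)=Mx+q$ be
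monotone and feasible at $x_0$. For $\epsilon>0$ let $x_\epsilon$ solve the
variational inequality of the strongly monotone mapping $T+\epsilon(\cdot-x_0)$.
Then
\[
\epsilon\|x_\epsilon-x_0\|^2\leq-\ip{T(x_\epsilon)}{x_\epsilon-x_0}
\leq-\ip{T(x_0)}{x_\epsilon-x_0},
\]
and the right hand side is bounded above. So $\epsilon(x_\epsilon-x_0)\to0$ as
$\epsilon\to0$. Since $q+\epsilon(x_\epsilon-x_0)\in\mathcal Q(F,M)$, we get
$q\in\mathcal Q(F,M)$. By Theorem \ref{main}, $F$ is a {\em vFW}-set.

Now let $M$ be the orthogonal projection on a subspace $W$. We claim
$-\mathcal Q(F,M)=W+\barr(F)$. If $x$ is a solution for $q$, then
$-q\in Mx+N_F(x)\subset W+\barr(F)$. Conversely, for $-q\in W+\barr(F)$ the convex
quadratic $\frac12\|Mx\|^2+\ip{q}{x}$ is bounded below on $F$. It has a minimizer
by Lemma \ref{klee}, and this is a solution. Hence $W+\barr(F)$ is closed for
every $W$, which means that $\barr(F)$ and all its orthogonal projections are
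closed. By Mirkil's theorem $\barr(F)$ is polyhedral.

We prove (3) $\implies$ (4) by induction on $n$, the case of bounded $F$ being
trivial. The cone $D=0^+F$ is polyhedral. Let $d\in D$ be a unit vector and $\pi$
the projection on $d^\perp$. The set $G=\pi(F)$ is locally polyhedral and has no
$f$-asymptotes, so it satisfies the cylinder condition. Its barrier cone in
$d^\perp$ is the polyhedral cone $\barr(F)\cap d^\perp$, and taking polars gives
$0^+G=\pi(D)$. By the induction hypothesis and Remark \ref{locpol}, the convex
set $G$ is the union of a polyhedron and a polytope. It is therefore a
polyhedron. So there is a polytope $\Pi_d\subset F$ with $G=\pi(\Pi_d)+\pi(D)$,
that is,
\[
F+\R d=(\Pi_d+D)+\R d.
\]
Write $\Pi_d+D$ as the solution set of finitely many inequalities
$\ip{a_i}{x}\leq\beta_i$. Then $\ip{a_i}{d}\leq0$. The inequalities with
$\ip{a_i}{d}=0$ hold on all of $F$. The others hold whenever $\|x\|$ is large and
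$x/\|x\|$ lies in a suitable open neighborhood $U_d$ of $d$. Finitely many $U_d$
cover the unit vectors of $D$, and their union contains $x/\|x\|$ for all $x\in F$
of large norm. If $\Pi$ is the convex hull of the corresponding $\Pi_d$, then
$\Pi+D\subset F$, and $F\setminus(\Pi+D)$ is bounded.

For (4) $\implies$ (1), let $P\subset F$ be a polyhedron with $F\setminus P$
bounded. For large $R$, the sets $F$ and $P$ agree near every point with
$\|x\|_\infty\geq R$. The pairs $(x,\nu)$ with $x\in F$, $\|x\|_\infty\geq R$ and
$\nu\in N_F(x)$ therefore form a finite union of polyhedra. Its image under
$(x,\nu)\mapsto-Mx-\nu$ is closed. The set of those $q$ which admit a solution
with $\|x\|_\infty\leq R$ is closed by compactness. The union of these two sets is
$\mathcal Q(F,M)$.

So (1)--(4) are equivalent. Under (4) we may take $P$ nonempty. Then $0^+F=0^+P$
and $F=(F\cap B_R)+0^+F$ for large $R$, which together with (3) gives (5). Under
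(5), $\barr(F)$ is the polar of $0^+F$. This cone is polyhedral, as is the
recession cone of every Motzkin set without $f$-asymptotes \cite[Thm.~2]{MNS}. So
(3) holds.
\end{proof}

A matrix $M$ is {\em copositive-plus} on a cone $D$ if $\ip{Md}{d}\geq0$ for all
$d\in D$, with equality only when $(M+M^\ttop)d=0$. We say that {\em Lemke's
theorem holds on $F$} if every feasible affine variational inequality on $F$
whose matrix is copositive-plus on $0^+F$ has a solution. For polyhedra compare
\cite{lemke,CF}.

\begin{corollary}
Lemke's theorem holds on a Motzkin decomposable set $F$ if and only if $F$ is the
union of a polyhedron and a bounded set.
\end{corollary}

\begin{proof}
Positive semidefinite matrices are copositive-plus, so necessity follows from
Theorems \ref{main} and \ref{motzkin}.

Conversely, by Theorem \ref{motzkin} such a set $F=K+D$ is a {\em vFW}-set with
$D$ polyhedral. Let $M$ be copositive-plus on $D$, let $T(x)=Mx+q$ be feasible at
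$x_0$, and let $\pi$ be the orthogonal projection on the range of $M+M^\ttop$. The
form $Q(x)=\ip{Mx}{x}$ satisfies $Q=Q\circ\pi$, and it is positive at the nonzero
points of the closed cone $\pi(D)$. Hence it is bounded below on
$\pi(K-x_0)+\pi(D)$. It follows that
$\ip{T(x)}{x-x_0}=Q(x-x_0)+\ip{T(x_0)}{x-x_0}$ is bounded below on $F$, and a
solution exists.
\end{proof}

\section{Invariance properties of {\em vFW}-sets}
\label{sec:inv}

The intersection of two convex {\em FW}-sets need not be a {\em FW}-set
\cite{MNS}. The variational class behaves better in this respect.

\begin{proposition}
\label{inv}
Nonempty finite intersections and affine images of vFW-sets are vFW-sets. In
particular, so is every nonempty intersection of a vFW-set with a polyhedron or
an affine manifold.
\end{proposition}

\begin{proof}
Intersections are covered by Theorem \ref{main} and Lemma \ref{stable}. For
images it suffices to consider a linear mapping $A$. The set $A(F)$ has no
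$f$-asymptotes. Let $e\neq0$ be one of its directions of recession, and put
$L=A^{-1}(\R e)$. For $x\in F$, the image of $F\cap(x+L)$ contains the half-line
$Ax+\R_+e$. So $F\cap(x+L)$ is unbounded, and $L$ contains a nonzero element of
$0^+F$. By Lemma \ref{stable} the set $F+L$ is locally polyhedral, and so is its
closed image $A(F+L)=A(F)+\R e$.
\end{proof}

Example \ref{halfcyl} shows that products may leave the class. One can say
exactly when they do.

\begin{proposition}
The product of two vFW-sets is a vFW-set if and only if, whenever one factor is
unbounded, the other is locally polyhedral.
\end{proposition}

\begin{proof}
The product $F_1\times F_2$ has no $f$-asymptotes. For $d_i\in0^+F_i$ we have, as
in Lemma \ref{stable},
\[
(F_1\times F_2)+\R(d_1,d_2)=(F_1+\R d_1)\times(F_2+\R d_2).
\]
This set is locally polyhedral exactly when both factors are. For $d_i\neq0$ the
$i$th factor is locally polyhedral by hypothesis. The cases in which just one
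$d_i$ vanishes give the stated condition.
\end{proof}

\section{Parabolic and polynomial sets}
\label{sec:par}

By Theorem \ref{motzkin}, a {\em vFW}-set which is curved at infinity lies outside
the Motzkin class. There are many such sets. Consider the closed convex sets
$G\subset\R^n$ with
\begin{equation}
\label{cont}
G+\R d=\R^n\quad\text{for every }d\in0^+G\setminus\{0\},
\end{equation}
cf.\ the continuous convex sets of Gale and Klee \cite{GK}. Examples are compact
convex sets, solid paraboloids, and the epigraphs of convex functions
$g:\R^{n-1}\to\R$ with $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

\begin{corollary}
\label{continuous}
Every nonempty intersection of a polyhedron with finitely many closed convex sets
satisfying {\rm(\ref{cont})} is a vFW-set.
\end{corollary}

\begin{proof}
Let $G$ satisfy (\ref{cont}) and let $L$ be a subspace. If $L\cap0^+G=\{0\}$,
then $G+L$ is closed \cite[Cor.~9.1.2]{rock}, and otherwise $G+L=\R^n$. So $G$
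satisfies the cylinder condition, and Proposition \ref{inv} applies.
\end{proof}

A {\em vFW}-cone is polyhedral by Theorem \ref{motzkin}, in agreement with the
result of \cite{MNS} for {\em FW}-cones. This restriction does not carry over to
recession cones.

\begin{corollary}
Every pointed closed convex cone $D$ is the recession cone of a vFW-set.
\end{corollary}

\begin{proof}
Choose $a$ with $\ip{a}{d}>0$ for $d\in D\setminus\{0\}$, and put
$G=\{x:\mathrm{dist}(x,D)^2\leq\ip{a}{x}\}$. This closed convex set contains the
half-line $\R_+d$ exactly when $d\in D$, so $0^+G=D$. For $d\in D\setminus\{0\}$
and $t\geq0$ we have $\mathrm{dist}(x+td,D)\leq\mathrm{dist}(x,D)$, while
$\ip{a}{x+td}\to+\infty$ as $t\to\infty$. Hence (\ref{cont}) holds.
\end{proof}

We close with systems of convex polynomial inequalities. Let
$F=\{x:g_i(x)\leq0,\ i=1,\dots,m\}$ be nonempty, where the $g_i$ are convex
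polynomials on $\R^n$. Two facts are known from \cite{BK}. First, convex
polynomials attain their finite infima on $F$, so that $F$ has no $f$-asymptotes.
Second, for $d\in0^+F$ there are numbers $\gamma_i(d)\leq0$ with
$g_i(x+td)=g_i(x)+t\gamma_i(d)$ for all $x$ and $t$.

\begin{corollary}
Such a set $F$ is a vFW-set if and only if, for every $d\in0^+F\setminus\{0\}$,
the inequalities $g_i(x)\leq0$ with $\gamma_i(d)=0$ define a locally polyhedral
set. This holds in particular if every non-affine $g_i$ decreases strictly along
every nonzero direction of recession of $F$.
\end{corollary}

\begin{proof}
The inequalities with $\gamma_i(d)<0$ hold at $x+td$ for all large $t$, and the
others do not depend on $t$. So the latter define $F+\R d$, and Theorem
\ref{main} applies.
\end{proof}

\end{document}
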